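\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Threshold for the Equivalence of Ex-ante and Ex-post Efficiency in Uniformly Random Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often ex-ante and ex-post efficiency coincide in collective choice over a large number $m$ of outcomes. If $n\geq 3$ agents have independent and uniformly random strict preferences, the probability of coincidence jumps from zero to one at an explicit threshold $n^*\sim m/\ln m$, and follows a Gaussian law in a window of width $\sqrt m/\ln m$. If instead $n\geq 6k\ln m$ agents grade the outcomes independently and uniformly on a fixed scale of $k\geq2$ grades, the threshold is $m/(\frac12+\dots+\frac1k)$, and it is also the threshold for ex-ante efficiency of random serial dictatorship. Both results rest on an exact identity that replaces stochastic-dominance inequalities by linear equations. The identity holds whenever agents rank given indifference classes independently and uniformly.
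\end{abstract}

\section{Introduction}

A designer who randomizes can apply two tests of efficiency. The ex-post test asks that every outcome the lottery may produce be Pareto optimal. The ex-ante test asks that no other lottery be a Pareto improvement in the sense of first-order stochastic dominance. The first test is easy to pass, since any mixture of Pareto-optimal outcomes will do. The second is the relevant one before the lottery is drawn, and a natural compromise can fail it.

\begin{example}[\citealp{ERS}]\label{ex:six}
Three agents rank six outcomes, from best to worst, as follows:
\[
\begin{array}{c|cccccc}
1&a&x&b&y&c&z\\
2&b&z&c&x&a&y\\
3&c&y&a&z&b&x
\end{array}
\]
No outcome Pareto dominates another, so every lottery passes the ex-post test. Yet all agents gain if equal amounts of probability are taken from $x,y,z$ and given to $a,b,c$.
\end{example}

\citet{ERS} characterize the profiles at which the two tests agree. For strict preferences, agreement means that the Pareto-optimal outcomes contain no member of an infinite family of forbidden sub-profiles, one of which is Example~\ref{ex:six}. Such a characterization decides each profile separately. It does not tell the designer whether agreement is the rule or the exception. Adding outcomes makes room for forbidden sub-profiles, while adding agents makes each of them less likely. How many agents does it take to offset $m$ outcomes?

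We answer this question for large $m$, giving all strict profiles equal weight. The answer is $n^*\sim m/\ln m$. The two notions coincide at almost all profiles with $n\geq(1+\varepsilon)n^*$ agents, and at almost none with $3\leq n\leq(1-\varepsilon)n^*$. Theorem~\ref{thm:main} gives $n^*$ in closed form and finds the fraction of such profiles, up to a vanishing error, simultaneously for all $n\geq 3$. By comparison, $3\log_2m$ agents typically make every outcome Pareto optimal. So there is a wide range of populations in which the ex-post test rejects nothing while the ex-ante test still has force.

When ties are allowed, the same question decides whether random serial dictatorship (RSD) is ex-ante efficient. Suppose that agents grade outcomes independently and uniformly on a fixed scale of $k\geq 2$ grades, and that $n\geq 6k\ln m$. Theorem~\ref{thm:grades} shows that RSD turns from typically inefficient to typically efficient at $n=m/(\frac12+\dots+\frac1k)$.

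Both results come from an exact identity, Theorem~\ref{thm:identity}. Replace each agent's random ranking by a random permutation, and replace her demand for a stochastically dominant lottery by the demand that each cycle of the permutation keep its total probability. For any polytope of proposed lotteries, this leaves unchanged the chance that some proposal is acceptable to everyone. A question about a system of inequalities becomes a question about the rank of a matrix. A permutation of $m$ outcomes has about $\ln m$ cycles, so each agent counts for about $\ln m$ equations.

Our results concern how often an improvement exists under these uniform distributions. They do not measure its size, and we make no claim about correlated preferences.

\subsection{Related Literature}

The two notions of efficiency appear in \citet{Gibbard} and, for house allocation, in \citet{BM}. \citet{McLennan} and \citet{Carroll} identify ex-ante efficient lotteries with utilitarian optima. \citet{ABBB} find the numbers of agents and outcomes for which the notions coincide at \emph{every} profile. For dichotomous preferences, \citet{BMS} show that RSD can be ex-ante inefficient, and \citet{Duddy} shows that the notions can differ only with five or more agents. \citet{ERS} unify these results and give profile-by-profile criteria.

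The closest question to ours is that of \citet{Manea}. He proves that, in house allocation, the fraction of profiles where RSD is ex-ante efficient vanishes as the number of object types grows. We are not aware of an earlier threshold for the coincidence of the two notions. \citet{LQWX} and \citet{BL} study uniformly random profiles with many outcomes, but for majority-based solution concepts.

Our methods draw on geometric probability. \citet{Wendel} and \citet{Cover} compute the chance that symmetric random vectors in general position lie in a half-space, and \citet{Furedi} obtains the corresponding limit law for random vertices of a cube. The case $k=2$ of Theorem~\ref{thm:grades} is essentially F\"uredi's theorem. \citet[Theorem~2.1]{KVZ} extend Wendel's formula to several random bridges in general position. Without general position they state an inequality (their Remark~2.4), which implies that some lottery is typically inefficient if $n\leq(1-\varepsilon)m/\ln m$. Our problem is not in general position. Their results give no converse for it, and their formula would misplace the threshold by much more than the width of the window.

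Theorem~\ref{thm:identity} combines a lemma of \citet{Spitzer} with the Euler characteristic. Its part (b) can also be derived from the count of regions of a hyperplane arrangement by \citet{Zaslavsky}. Related identities for sums over chambers appear in \citet{Kabluchko} and, for random pairwise comparisons, in \citet{Zhang}. To find the rank of our matrix, we prune it and then count solutions modulo two. This strategy comes from work on random linear equations \citep{DM,PS}, and the pruning is the hypergraph collapse of \citet{DN}. Those papers treat other random models, and we do not use their theorems.

\section{Preliminaries}\label{sec:prelim}

There are $n$ agents and a set $X$ of $m\geq2$ outcomes. Agent $i$ has a weak order $\succeq_i$ over $X$, called \emph{strict} if it has no ties. Its upper contour sets are the sets $\{y:y\succeq_i x\}$. A \emph{utilitarian representation} of the profile is a list of functions $u_i:X\to\R$ such that $u_i(x)\geq u_i(y)$ exactly when $x\succeq_i y$. An outcome is \emph{Pareto optimal} if no outcome is weakly better for all agents and strictly better for one.

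For $\alpha\in\R^X$ and $A\subseteq X$, write $\alpha(A)=\sum_{x\in A}\alpha_x$. Differences of lotteries over $X$ lie in $V=\{\alpha:\alpha(X)=0\}$. Define
\begin{align*}
K&=\{\alpha\in V:\ \alpha(A)\geq 0\text{ for every upper contour set $A$ of every agent}\},\\
Z&=\{\alpha\in V:\ \alpha(A)=0\text{ for every indifference class $A$ of every agent}\}.
\end{align*}
Thus $q-p\in K$ when $q$ weakly stochastically dominates $p$ for all agents, and $q-p\in Z$ when all agents are indifferent. Note that $Z=K\cap(-K)$, and that $Z=\{0\}$ for strict preferences.

\begin{definition}
A lottery $p$ is \emph{ex-post efficient} if its support consists of Pareto-optimal outcomes. It is \emph{ex-ante efficient} if no lottery $q$ satisfies $q-p\in K\setminus Z$. A profile is \emph{fully efficient} if all lotteries are ex-ante efficient.
\end{definition}

The next lemma collects known criteria; compare Criterion~1 of \citet{ERS}.

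\begin{lemma}\label{lem:full}
The following are equivalent:
\begin{itemize}
\item[(a)] The profile is fully efficient.
\item[(b)] Some lottery with full support is ex-ante efficient.
\item[(c)] $K=Z$.
\item[(d)] All outcomes are Pareto optimal, and ex-ante and ex-post efficiency coincide.
\item[(e)] The sum $\sum_iu_i$ is constant for some utilitarian representation.
\end{itemize}
\end{lemma}
\begin{proof}
A lottery with full support can be perturbed in any direction in $V$, so (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a). Ex-ante efficiency implies ex-post efficiency, so (a)$\Leftrightarrow$(d). By \citet{Carroll}, a lottery is ex-ante efficient if and only if it is supported on the maximizers of $\sum_iu_i$ for some utilitarian representation. This gives (b)$\Leftrightarrow$(e).
\end{proof}

In a \emph{serial dictatorship}, agents take turns discarding all but their best remaining outcomes. RSD draws the order of the agents uniformly and then picks one of the surviving outcomes uniformly. It is ex-post efficient.

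We write $H_m=1+\frac12+\dots+\frac1m$, and $\Phi$ for the standard normal distribution function. Limits are taken as $m\to\infty$. The number of cycles of a permutation $\tau$ is $c(\tau)$, and $\tau|A$ is the permutation of $A$ obtained by erasing all other points from the cycles of $\tau$.

A uniform permutation can be built by inserting points one at a time, in any fixed order. The $j$th point starts a new cycle with probability $1/j$, and otherwise is placed right after a uniformly chosen earlier point. Hence $c(\tau)$ is a sum of independent Bernoulli variables with means $1,\frac12,\frac13,\dots$, and $\tau|A$ is uniform for each fixed $A$. We also use the union bound
\begin{equation}\label{eq:tail}
\Pr(\xi\geq j)\leq (\E\xi)^j/j!
\end{equation}
for a sum $\xi$ of independent Bernoulli variables.

\section{Geometry and combinatorics of random profiles}\label{sec:identity}

Fix, for each agent $i$, a finite set of labels $G_i$ and a map $f_i:X\to G_i$. The agent ranks her labels strictly, and compares outcomes by their labels. In the social choice domain, $f_i$ is the identity. In house allocation, $f_i(x)$ is the house that $i$ receives in the allocation $x$. With dichotomous preferences, $|G_i|=2$. In this section the rankings of the labels are independent and uniformly random. The cone $K$ is then random, while $Z$ depends only on the maps $f_i$.

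Let $\tau_i$ be independent uniform permutations of the sets $G_i$. The \emph{blocks} of agent $i$ are the preimages under $f_i$ of the cycles of $\tau_i$. Define the random linear subspace
\[
L=\{\alpha\in V:\ \alpha(B)=0\text{ for every block $B$ of every agent}\}\supseteq Z.
\]

\begin{theorem}\label{thm:identity}
Fix any maps $f_1,\dots,f_n$, and let agents rank their labels independently and uniformly.
\begin{itemize}
\item[(a)] For every polytope $Q\subseteq V$, we have $\Pr(Q\cap K\neq\emptyset)=\Pr(Q\cap L\neq\emptyset)$.
\item[(b)] The profile is fully efficient with probability $\E\,(-1)^{\dim L-\dim Z}$.
\end{itemize}
\end{theorem}

To interpret (a), take a planner who maximizes a linear objective over the lotteries that all agents weakly prefer to a fixed status quo. Her optimal value has the same distribution as if she were required only to preserve the probability of each block.

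\begin{proof}
We use two classical facts. The first is Theorem~2.2 of \citet{Spitzer}. Given finitely many real numbers in uniformly random order, their largest partial sum (the empty sum included) has the same distribution as the sum of the positive parts of their totals over the cycles of a uniform permutation.

Fix $\alpha\in V$ and apply this to the numbers $-\alpha(f_i^{-1}(g))$, $g\in G_i$. The largest partial sum is zero exactly when $\alpha$ is nonnegative on all upper contour sets of agent $i$. The numbers add up to zero, so the sum of positive parts is zero exactly when $\alpha$ vanishes on all blocks of $i$. These two events therefore have equal probability. Multiplying over agents,
\begin{equation}\label{eq:pointwise}
\E\,\one_K(\alpha)=\E\,\one_L(\alpha)\qquad\text{for every }\alpha\in V.
\end{equation}
Both sides are finite linear combinations of indicators of polyhedral cones.

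The second fact is that the Euler characteristic $\chi$ of a finite union of polytopes is a linear function of its indicator \citep[Chapter~5]{KR}. It equals one on nonempty polytopes and zero on the empty set. Multiplying \eqref{eq:pointwise} by $\one_Q$ and applying $\chi$ gives (a).

For (b), let $\Sigma$ be the boundary of the cube $[-1,1]^X$ and let $C$ be a polyhedral cone. If $C$ is a subspace of dimension $d$, then $C\cap\Sigma$ is a topological $(d-1)$-sphere, empty if $d=0$, and $1-\chi(C\cap\Sigma)=(-1)^d$. Otherwise $C\cap\Sigma$ is a topological closed ball, and $1-\chi(C\cap\Sigma)=0$. The cone $K$ is a subspace exactly when $K=Z$. So multiplying \eqref{eq:pointwise} by $\one_\Sigma$ and applying $\chi$ gives $(-1)^{\dim Z}\Pr(K=Z)=\E\,(-1)^{\dim L}$.
\end{proof}

\begin{example}
Take two agents with strict preferences over three outcomes. The profile is fully efficient when the rankings are opposite, which has probability $\frac16$. On the other side, $\dim L=2$ when both permutations are $3$-cycles, which has probability $\frac4{36}$. For each pair of outcomes, $L$ is the line of transfers within that pair with probability $\frac14-\frac19=\frac5{36}$. Otherwise $L=\{0\}$. The formula gives $\frac{4}{36}-\frac{15}{36}+\frac{17}{36}=\frac16$.
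\end{example}

From now on, $K_n$, $L_n$ and $Z_n$ refer to the first $n$ agents, and $D_n=\dim L_n$.

\section{Social choice domain}\label{sec:strict}

Among the $(m!)^n$ profiles of strict preferences, let $P(n,m)$ be the fraction at which ex-ante and ex-post efficiency coincide, and $F(n,m)$ the fraction that are fully efficient. It is known that $P(n,m)=1$ for $n\leq2$ \citep{ABBB}.

For $m$ large enough that $H_m>4$, define $s\in(0,1)$ and $n^*$ by
\begin{equation}\label{eq:nstar}
s+\frac1s=H_m-2,\qquad n^*=m\,s\,e^{-s}.
\end{equation}
Then $s\sim1/\ln m$ and $n^*\sim m/\ln m$. The following is our main result.

\begin{theorem}\label{thm:main}
As $m\to\infty$,
\[
\sup_{n\geq3}\ \left|P(n,m)-\Phi\left(\frac{n-n^*}{\sqrt m/\ln m}\right)\right|\longrightarrow 0.
\]
The same holds for $F(n,m)$, with the supremum taken over all $n\geq1$.
\end{theorem}

The proof is in Sections~\ref{sec:window} and~\ref{sec:rest}. It starts from the following consequence of Theorem~\ref{thm:identity}: up to one agent, full efficiency is as likely as full rank.

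\begin{proposition}\label{prop:sandwich}
In the social choice domain, for all $n\geq1$ and $m\geq 2$,
\[
\Pr(D_{n-1}=0)\leq F(n,m)\leq\Pr(D_n=0).
\]
\end{proposition}
\begin{proof}
The subspace $L_n$ has finitely many possible nonzero values. Choose a linear functional that vanishes identically on none of them, and in each choose a vector where the functional equals one. Let $Q$ be the convex hull of these vectors. Then $0\notin Q$, and $Q$ meets $L_n$ exactly when $D_n>0$. By Theorem~\ref{thm:identity}(a), $\Pr(D_n>0)=\Pr(Q\cap K_n\neq\emptyset)\leq1-F(n,m)$.

For the other bound, condition on the ranking $x_1\succ_n\dots\succ_nx_m$ of the last agent. The cone she defines is generated by the linearly independent vectors $\one_{\{x_j\}}-\one_{\{x_{j+1}\}}$. Let $Q$ now be their convex hull. Then $0\notin Q$, and $K_n\neq\{0\}$ exactly when $Q$ meets $K_{n-1}$. By Theorem~\ref{thm:identity}(a), this has probability $\Pr(Q\cap L_{n-1}\neq\emptyset)\leq\Pr(D_{n-1}>0)$.
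\end{proof}

Here is where \eqref{eq:nstar} comes from. A cycle of length one forces a coordinate of $\alpha\in L$ to vanish. Removing that outcome may create new cycles of length one, and so on. Near the threshold, about $me^{-s}$ outcomes survive this pruning. On them, each agent imposes about $H_m-s-2=1/s$ equations on average, and we show that the equations reach full rank almost as soon as they outnumber the unknowns. Equating $n/s$ with $me^{-s}$ gives $n^*$. Counting equations without pruning would suggest the threshold $m/(H_m-1)$, which is too small by $(1+o(1))\,m/(2\ln^3m)$.

\subsection{Applications}

Well below the threshold, the gap between the two notions is large.

\begin{corollary}
For a uniformly random strict profile, with probability tending to one uniformly in $n$, every ex-ante efficient lottery is supported on at most $\lceil3\sqrt{mn\ln m}\,\rceil$ outcomes.
\end{corollary}

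So if $n\geq3\log_2m$ and $n=o(m/\ln m)$, then typically every lottery is ex-post efficient, while every ex-ante efficient lottery uses a vanishing fraction of the outcomes.

\begin{proof}
Let $j$ be the stated bound, and assume $j<m$. If an ex-ante efficient lottery has larger support, the profile restricted to some $j+1$ outcomes is fully efficient. On these outcomes, $D_n=0$ requires $\sum_i(c(\tau_i)-1)\geq j$, and this sum has mean at most $n\ln m$. By Proposition~\ref{prop:sandwich} and \eqref{eq:tail}, the probability in question is at most
\[
\binom m{j+1}\frac{(n\ln m)^j}{j!}\leq m\left(\frac{e^2mn\ln m}{j^2}\right)^j\leq m\left(\frac{e^2}9\right)^j\longrightarrow0.\qedhere
\]
\end{proof}

The threshold also marks the point where utilitarianism stops having ordinal content. Call a weak order on $X$ \emph{utilitarian} if it is represented by $\sum_iu_i$ for some utilitarian representation of the profile. Such orders were characterized by \citet{Fishburn}.

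\begin{corollary}
For a uniformly random strict profile, all weak orders on $X$ are utilitarian with probability $F(n,m)$. A strict ranking fixed in advance is utilitarian with probability $F(n+1,m)$. Both events therefore have the threshold $n^*$.
\end{corollary}
\begin{proof}
If $\sum_iu_i$ is constant, a small perturbation of $u_1$ makes the sum represent any given weak order. Conversely, complete indifference is a weak order. So the first claim follows from Lemma~\ref{lem:full}(e). By the same lemma, a strict ranking is utilitarian exactly when adding an agent with the opposite ranking makes the profile fully efficient. By symmetry, the probability of this does not depend on the ranking.
\end{proof}

\section{Graded preferences}\label{sec:grades}

With strict preferences, RSD is always ex-ante efficient \citep[see][]{ERS}. This changes when agents report on a coarse scale. Fix $k\geq2$. Suppose that each agent gives each outcome an independent uniform grade in $\{1,\dots,k\}$, and prefers higher grades. Put
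\[
\mu=\sum_{j=2}^k\frac1j,\qquad\sigma^2=\sum_{j=2}^k\frac{j-1}{j^2}.
\]

\begin{theorem}\label{thm:grades}
Fix $k\geq2$ and let grades be independent and uniform. As $m\to\infty$, uniformly over $n\geq6k\ln m$, each of the following events has probability
\[
\Phi\left(\frac{n\mu-m}{\sigma\sqrt n}\right)+o(1).
\]
\begin{enumerate}
\item The profile is fully efficient.
\item Ex-ante and ex-post efficiency coincide.
\item The RSD lottery is ex-ante efficient.
\end{enumerate}
For the first event, the estimate is uniform over all $n\geq1$.
\end{theorem}

The proof is in Section~\ref{sec:gradesproof}. The threshold is $2m$ for approval ballots, $\frac65m$ for three grades, and $\frac{60}{77}m$ for five. Some lower bound on $n$ is needed for the last two events: if $n$ is fixed, there is typically an outcome to which all agents give the top grade.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}: the critical window}\label{sec:window}

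Throughout this subsection, $t\in\R$ is fixed and
\begin{equation}\label{eq:window}
n=n^*+(t+o(1))\frac{\sqrt m}{\ln m}.
\end{equation}
In particular, $n\sim m/\ln m$. The permutations $\tau_1,\dots,\tau_n$ of $X$ are independent and uniform, and a \emph{cycle} means a cycle of one of them. We show that $\Pr(D_n=0)\to\Phi(t)$.

A \emph{derangement} is a permutation without fixed points. The fraction of derangements among permutations of $z$ points is $d_z=\sum_{j=0}^z(-1)^j/j!$. We write $(z)_j=z(z-1)\cdots(z-j+1)$, and use $O_p$ and $o_p$ for orders of magnitude in probability.

For $S\subseteq X$, call a set $A\supseteq S$ \emph{$S$-closed} if no $\tau_i|A$ has a fixed point outside $S$. The set $S$ is $S$-closed, and so is any union of $S$-closed sets. Hence there is a largest one, $Y_S$. It can be found by pruning. Start with $X$, and repeatedly delete a point outside $S$ that is the only remaining point of some cycle. No point of an $S$-closed set is ever deleted, and the process stops at an $S$-closed set.

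We call $Y=Y_\emptyset$ the \emph{core}, and put $M=|Y|$. Since $Y\cup S$ is $S$-closed, $Y\subseteq Y_S$. By induction along the pruning, every $\alpha\in L_n$ vanishes outside $Y$.

\begin{lemma}\label{lem:law}
Let $A$ be nonempty. Given $Y_S=A$, the permutations $\tau_i|A$ are independent and uniform among permutations of $A$ with no fixed point outside $S$.
\end{lemma}
\begin{proof}
The event $Y_S=A$ is the intersection of two events. The first is that $A$ is $S$-closed. The second is that $X\setminus A$ can be ordered so that each of its points lies on a cycle whose other points are all earlier points of $X\setminus A$. The second event depends only on the cycles disjoint from $A$. Given these cycles, the $\tau_i|A$ are independent and uniform, because all permutations of $A$ admit the same number of ways to insert the remaining points into their cycles. Conditioning further on the first event gives the claim.
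\end{proof}

\begin{lemma}\label{lem:size}
$M=me^{-s}+o_p(\sqrt m)$.
\end{lemma}
\begin{proof}
We begin with a crude bound. Let $\ell=20n$, so that $\ell\leq m/2$ for large $m$. If pruning deletes at least $\ell$ points, the first $\ell$ of them form a set containing at least $\ell$ entire cycles, where cycles of different agents are counted separately. Indeed, each deleted point is the last remaining point of some cycle.

Fix a set of size $\ell$, and build each $\tau_i$ by inserting the points of this set last. The number of cycles inside the set is then a sum of $n\ell$ independent Bernoulli variables with means at most $2/m$. By \eqref{eq:tail}, the event $\mathcal E=\{M\geq m-\ell\}$ fails with probability at most
\begin{equation}\label{eq:crude}
\binom m\ell\frac{(2n\ell/m)^\ell}{\ell!}\leq\left(\frac{2e^2n}{\ell}\right)^\ell=\left(\frac{e^2}{10}\right)^{20n}=o(n/m^2).
\end{equation}

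Next fix $S$ with $|S|=b\in\{1,2\}$, and let $z\geq m-\ell$. We have $S\subseteq Y$ exactly when no $\tau_i|Y_S$ has a fixed point, and in that case $Y=Y_S$. On a set of size $z$ containing $S$, the number of permutations with no fixed point outside $S$, divided by the number of derangements, is
\[
r_b(z)=\sum_{j=0}^b\binom bj\frac{d_{z-j}}{(z)_j\,d_z}=1+\frac bz+O(z^{-2}).
\]
Symmetry among outcomes and Lemma~\ref{lem:law} give
\[
\frac{(z)_b}{(m)_b}\Pr(M=z)=\Pr(S\subseteq Y,\ M=z)=r_b(z)^{-n}\Pr(|Y_S|=z).
\]
Multiply by $r_b(z)^n$ and sum over $z\geq m-\ell$. Using $Y\subseteq Y_S$ and \eqref{eq:crude},
\[
\E\left[\frac{(M)_b}{(m)_b}\,r_b(M)^n\,\one_{\mathcal E}\right]=\Pr(|Y_S|\geq m-\ell)=1-o(n/m^2).
\]

Put $W=(M/m)e^{n/M}$. On $\mathcal E$ we have $m-M=O(n)$, so the expression in brackets is $W^b(1+O(n/m^2))$. Hence $\E[W^b\one_{\mathcal E}]=1+O(n/m^2)$ for $b=1,2$, and also for $b=0$ by \eqref{eq:crude}. It follows that $\E[(W-1)^2\one_{\mathcal E}]=O(n/m^2)$, and so $\ln W=O_p(\sqrt n/m)$.

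Finally, $\ln W=g(M)$ for the function $g(z)=\ln(z/m)+n/z$. For large $m$, its derivative is at least $1/(2m)$ on $[m/2,m]$. Also, $g(me^{-s})=(n-n^*)e^s/m$. Therefore $|M-me^{-s}|=O_p(\sqrt n+|n-n^*|)=o_p(\sqrt m)$.
\end{proof}

Define
\[
R=\sum_{i=1}^n\big(c(\tau_i|Y)-1\big).
\]
If the core is nonempty, the vectors of $V$ supported on it form a space of dimension $M-1$. On this space agent $i$ imposes at most $c(\tau_i|Y)-1$ independent equations. Thus, when $M>0$,
\begin{equation}\label{eq:count}
D_n\geq M-1-R.
\end{equation}
The next lemma is an approximate converse.

\begin{lemma}\label{lem:rank}
$\Pr(D_n>0\text{ and }R\geq M+2\log_2m)\to0$.
\end{lemma}
\begin{proof}
Say that a set $A$ is \emph{even for} $\tau$ if it meets each cycle of $\tau$ in an even number of points, and \emph{even} if it is even for all $\tau_i$. If $D_n>0$, then $L_n$ contains an integer vector whose coordinates have greatest common divisor one. Its odd coordinates form a nonempty even set $A\subseteq Y$. In particular, $a=|A|$ is even. We treat small and large sets separately.

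\emph{Sets with $a\leq m/20$.} Here we do not condition on the core. A fixed set $A$ is even for $\tau_i$ when all cycles of the uniform permutation $\tau_i|A$ have even length. By \eqref{eq:evencycles} in the Appendix, this has probability $\binom a{a/2}2^{-a}\leq a^{-1/2}$. The expected number of even sets with $2\leq a\leq m^{0.9}$ is therefore at most $(m+1)^{m^{0.9}}2^{-n/2}\to0$. For $m^{0.9}<a\leq m/20$, it is at most
\[
(20e)^{m/20}\,m^{-0.45n}\leq\exp\big(0.2m-(0.45-o(1))m\big)\longrightarrow0.
\]

\emph{Sets with $a>m/20$.} Condition on $Y$, assuming $M\geq m/2$ as we may by Lemma~\ref{lem:size}. By Lemma~\ref{lem:law}, the $\tau_i|Y$ are independent uniform derangements. For a fixed $A\subseteq Y$, Lemma~\ref{lem:weighted} in the Appendix gives
\[
\E\big[2^R\,\one\{A\text{ is even}\}\mid Y\big]\leq\exp\left(Cn\frac{(M-2a)^2}{M^2}+\frac{Cn}M\right),
\]
where $C$ is an absolute constant. By Hoeffding's inequality, $\binom Ma\leq2^M\exp(-(M-2a)^2/(2M))$. Since $n=o(M)$, the product of these two bounds is at most $2^{M+1}$ for all $a$ once $m$ is large. Sum over $a$ and apply Markov's inequality. The conditional probability that a large even set exists and $R\geq M+2\log_2m$ is at most $M2^{M+1}/(m^22^M)\leq2/m$.
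\end{proof}

It remains to find the distribution of $R-M$. Given a core with $M\geq m/2$, the variable $R$ is a sum of $n$ independent identically distributed terms. By Lemma~\ref{lem:moments} in the Appendix, each has mean $H_M-2+O(1/m)$, variance $\ln m+O(1)$, and third absolute moment $O(\ln^3m)$. Since $n\ln m\sim m$, the Berry--Esseen theorem shows that $(R-n(H_M-2))/\sqrt m$ converges to a standard normal variable.

By Lemma~\ref{lem:size} and \eqref{eq:nstar},
\[
H_M-2=H_m-2-s+o_p(m^{-1/2})=\frac1s+o_p(m^{-1/2}).
\]
Consequently,
\[
n(H_M-2)-M=\frac ns-me^{-s}+o_p(\sqrt m)=\frac{n-n^*}s+o_p(\sqrt m)=t\sqrt m+o_p(\sqrt m).
\]
So $(R-M)/\sqrt m$ converges to a normal variable with mean $t$ and variance one. Together with \eqref{eq:count} and Lemma~\ref{lem:rank}, this gives $\Pr(D_n=0)\to\Phi(t)$. Since $n-1$ also satisfies \eqref{eq:window}, Proposition~\ref{prop:sandwich} yields
\begin{equation}\label{eq:Flimit}
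F(n,m)\longrightarrow\Phi(t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: all population sizes}\label{sec:rest}

A strict profile is fully efficient when $K_n=\{0\}$, so $F(n,m)$ is nondecreasing in $n$. As \eqref{eq:Flimit} holds for every $t$ and $\Phi$ is a continuous distribution function, the convergence is uniform. This proves the claim about $F$.

Some outcome is Pareto dominated with probability at most $m^22^{-n}$. By Lemma~\ref{lem:full}(d), $|P(n,m)-F(n,m)|\leq1/m$ for $n\geq3\log_2m$. It remains to prove that $P(n,m)\to0$ uniformly over $3\leq n\leq3\log_2m$. In this range we need an improvement supported on Pareto-optimal outcomes. We find many such improvements for the first three agents, and then show that the other agents accept a mixture of them.

\begin{lemma}\label{lem:copies}
Let $J=\lceil(\ln m)^{3/2}\rceil$. With probability tending to one, a uniformly random strict profile of three agents has $J$ disjoint sets of six Pareto-optimal outcomes, each ranked as in Example~\ref{ex:six} up to the names of the outcomes.
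\end{lemma}
\begin{proof}
Represent the outcomes by $m$ independent uniform points in $[0,1]^3$, with agent $i$ preferring a smaller $i$th coordinate. Let $h=\lceil\log_2m\rceil$. For each of the $\binom{h+2}2$ vectors $v$ of nonnegative integers with $v_1+v_2+v_3=h$, define the boxes
\[
O_v=\prod_{i=1}^3[0,2^{-v_i}],\qquad O'_v=\prod_{i=1}^3(2^{-v_i-1},2^{-v_i}].
\]
Let $E_v$ be the event that $O_v$ contains exactly six points, that all of them lie in $O'_v$, and that they are ranked as in Example~\ref{ex:six}. These points are then Pareto optimal, since any point dominating one of them would lie in $O_v$. The boxes $O'_v$ are disjoint. So it suffices to show that at least $J$ of the events occur.

The union of the $O_v$ has volume $\rho=O(h^2/m)$. The points in it can be coupled with a Poisson process of intensity $m$, with failure probability at most $m\rho^2\to0$. We work with that process. The expected number of points in $O_v$ lies in $(\frac12,1]$, so $\Pr(E_v)$ is bounded below by a positive absolute constant.

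For $v\neq w$, the box $O_v\cap O_w$ has volume $2^{-h-\|v-w\|_1/2}$. Erasing the points in it makes $E_v$ and $E_w$ independent, and changes either event with probability at most $2^{-\|v-w\|_1/2}$. Their covariance is thus $O(2^{-\|v-w\|_1/2})$, which has a bounded sum over $w$. The number of events that occur therefore has mean of order $h^2$ and variance $O(h^2)$. Since $J=o(h^2)$, Chebyshev's inequality completes the proof.
\end{proof}

Condition on preferences of the first three agents for which the conclusion of the lemma holds. Let $S$ be the union of the $J$ sets. As preferences are strict, the outcomes in $S$ stay Pareto optimal when the other agents are added. Let $\alpha^j$ equal $1$ on the outcomes $a,b,c$ of the $j$th set, $-1$ on its outcomes $x,y,z$, and $0$ elsewhere. The convex hull $Q$ of $\alpha^1,\dots,\alpha^J$ lies in $K_3$ and does not contain zero. If $Q$ meets $K_n$, the uniform lottery on $S$ is ex-post efficient but not ex-ante efficient.

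The other $n-3$ agents rank $S$ independently and uniformly. Apply Theorem~\ref{thm:identity}(a) to them, with outcome set $S$. It shows that $Q$ meets $K_n$ with probability $\Pr(Q\cap L\neq\emptyset)$, where $L$ is defined by $n-3$ uniform permutations of $S$.

The distribution of $L$ is invariant under renaming outcomes. Exchanging $a,b,c$ with $x,y,z$ in the $j$th set reverses the sign of $\alpha^j$ and leaves the other vectors unchanged. Hence $\Pr(Q\cap L=\emptyset)$ is the expected fraction of sign vectors $\epsilon\in\{-1,1\}^J$ for which the convex hull of the $\epsilon_j\alpha^j$ misses $L$.

For each such $\epsilon$, some linear functional vanishes on $L$ and has sign $\epsilon_j$ at $\alpha^j$ for all $j$. Let $r$ be the codimension of $L$ among zero-sum vectors on $S$. Since $J$ hyperplanes cut $\R^r$ into at most $\sum_{l\leq r}\binom Jl$ regions, this sum bounds the number of such sign vectors. Now $r$ is at most the total number of cycles, so
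\[
\E r\leq nH_{6J}=O(\ln m\,\ln\ln m)=o(J).
\]
Therefore
\[
\Pr(Q\cap L=\emptyset)\leq\Pr(r>J/4)+2^{-J}\sum_{l\leq J/4}\binom Jl\longrightarrow0
\]
uniformly over $3\leq n\leq3\log_2m$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:grades}}\label{sec:gradesproof}

Generate the profile by drawing independent uniform maps $f_i:X\to\{1,\dots,k\}$ and letting each agent rank the $k$ labels uniformly. Theorem~\ref{thm:identity}(b), applied conditionally on the maps, shows that the probability of full efficiency is
\begin{equation}\label{eq:Fk}
F_k=\E\,(-1)^{D_n-\dim Z_n}.
\end{equation}
Here the $\tau_i$ are uniform permutations of $\{1,\dots,k\}$, independent of the maps. Put $R_n=\sum_{i\leq n}(c(\tau_i)-1)$. It has mean $n\mu$ and variance $n\sigma^2$, and counting equations gives
\begin{equation}\label{eq:countk}
D_n\geq m-1-R_n.
\end{equation}
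Let $w=\lceil\ln m\rceil$. All $o(1)$ terms below are uniform in $n$ over the stated ranges.

\smallskip\noindent\emph{Step 1. For all $n\geq1$,}
\begin{equation}\label{eq:step1}
|F_k-\Pr(D_{n-1}=0)|\leq\Pr(0<D_{n-1}<w)+o(1).
\end{equation}
If $D_{n-1}=0$, then $L_n=Z_n=\{0\}$, and the sign in \eqref{eq:Fk} is positive. Now condition on maps and permutations of the first $n-1$ agents for which $D_{n-1}\geq w$. Consider the linear map
\[
\pi(\alpha)=\big(\alpha(f_n^{-1}(1)),\dots,\alpha(f_n^{-1}(k))\big)
\]
from $L_{n-1}$ to the zero-sum vectors in $\R^k$. If $\pi$ is onto, then $D_n=D_{n-1}-c(\tau_n)+1$. Neither $\pi$ nor $Z_n$ depends on $\tau_n$, and $c(\tau_n)$ is even with probability $\frac12$. So this case contributes zero to \eqref{eq:Fk}.

We show that $\pi$ is onto with probability $1-o(1)$, by an argument in the style of \citet{Odlyzko}. Gaussian elimination gives $\alpha^1,\dots,\alpha^w\in L_{n-1}$ and outcomes $x_1,\dots,x_w$ such that $\alpha^j$ equals one at $x_j$ and zero at the other $x_l$. Fix $f_n$ outside these outcomes. Then $\pi(\alpha^j)$ is a fixed vector plus the unit vector with index $f_n(x_j)$, so these images are independent.

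A proper subspace of the zero-sum vectors cannot contain all $k$ possible values of $\pi(\alpha^j)$, because their differences span. Thus, until the images span, each new one raises their rank with probability at least $1/k$. The probability that $\pi$ is not onto is at most the probability of fewer than $k-1$ successes in $w$ trials with success rate $1/k$. This tends to zero, proving \eqref{eq:step1}.

\smallskip\noindent\emph{Step 2. For $n\leq4m$,}
\begin{equation}\label{eq:step2}
\Pr(D_n>0\text{ and }R_n\geq m+w)=o(1).
\end{equation}
We may assume $n\geq m/k$, since otherwise $R_n<m$. As in Lemma~\ref{lem:rank}, if $D_n>0$ then some nonempty set $A$ meets every block in an even number of points. Fix $A$ and let $a=|A|$.

An agent has $c(\tau_i)\geq2$ with probability at least $\frac12$. In that case, given her labels for all but one point of $A$, at least one label for the last point leaves some block with an odd count. So $A$ meets all her blocks evenly with probability at most $1-\frac1{2k}$. Choose $\delta\in(0,1)$ with $\delta\ln(e/\delta)<1/(2k^2)$. The sets with $a\leq\delta m$ contribute at most $(e/\delta)^{\delta m}e^{-m/(2k^2)}=o(1)$ to \eqref{eq:step2}.

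For $a>\delta m$, condition on $\tau_i$ and let $c=c(\tau_i)$. Expand the product of $\frac12(1+(-1)^{|A\cap B|})$ over her $c$ blocks $B$. The probability that all counts are even is
\[
2^{-c}\sum_U\left(1-\frac{2|U|}k\right)^a\leq2^{1-c}+\left(1-\frac2k\right)^a,
\]
where $U$ runs over the unions of cycles of $\tau_i$. Hence, for large $m$,
\[
\E\big[2^{R_n}\,\one\{A\text{ meets all blocks evenly}\}\big]\leq\big(1+2^k(1-2/k)^{\delta m}\big)^{4m}\leq2.
\]
By Markov's inequality, the sets with $a>\delta m$ contribute at most $2^m\cdot2\cdot2^{-m-w}=o(1)$.

\smallskip\noindent\emph{Step 3. The limit law.}
For all $n\geq1$,
\[
\Pr(|R_{n-1}-m|\leq w)=o(1),\qquad\Pr(R_{n-1}\geq m)=\Phi\left(\frac{n\mu-m}{\sigma\sqrt n}\right)+o(1).
\]
For $n\geq m/(2k)$, this follows from the Berry--Esseen theorem. For smaller $n$, we have $R_{n-1}<m/2$ and the argument of $\Phi$ tends to $-\infty$.

Let $n\leq4m$. By \eqref{eq:countk}, $R_{n-1}<m-w$ implies $D_{n-1}\geq w$. By \eqref{eq:step2}, outside an event of probability $o(1)$, $R_{n-1}>m+w$ implies $D_{n-1}=0$. Substituting into \eqref{eq:step1} gives the claimed formula for $F_k$.

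Since $\mu\geq\frac12$, the same argument gives $\Pr(D_{4m-1}=0)\to1$. The subspaces $L_n$ decrease with $n$. So for $n>4m$, \eqref{eq:step1} gives $F_k=1-o(1)$, which again agrees with the formula.

\smallskip\noindent\emph{Step 4. The other two events.}
For distinct outcomes $x$ and $y$, an agent gives $x$ the top grade and $y$ a lower one with probability $(k-1)/k^2\geq1/(2k)$. If $n\geq6k\ln m$, every ordered pair has such an agent with probability at least $1-1/m$. In that case, for each $x$, a serial dictatorship that starts with all agents who give $x$ the top grade selects $x$ alone. So all outcomes are Pareto optimal and RSD has full support. By Lemma~\ref{lem:full}, the three events of the theorem are then equivalent.\qed

\appendix

\section{Cycles of random derangements}

This appendix proves the two estimates used in Section~\ref{sec:window}. The first is standard. Recall that $d_z\geq\frac13$ for $z\geq2$, and that $|d_r-d_z|\leq1/(r+1)!$ for $r\leq z$.

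\begin{lemma}\label{lem:moments}
The number $c$ of cycles in a uniform derangement of $z\geq2$ points satisfies
\[
\E c=H_z-1+O(1/z),\qquad\operatorname{Var}c=\ln z+O(1),\qquad\E c^3=O(\ln^3z).
\]
\end{lemma}
\begin{proof}
For $2\leq j\leq z$, the expected number of cycles of length $j$ is $\lambda_j=d_{z-j}/(jd_z)\leq3/j$. So the mean of $c$ is $e_z=\sum_j\lambda_j=H_z-1+O(1/z)$.

Given that a particular cycle of length $j$ is present, the other points form a uniform derangement. With $e_0=e_1=0$, this gives $\E[c(c-1)]=\sum_j\lambda_je_{z-j}$. That sum differs from $e_z^2$ by at most
\[
\sum_{j=2}^z\frac3j\left(H_z-H_{z-j}+O\Big(\frac1{z-j+1}\Big)\right)=O(1).
\]
Hence $\operatorname{Var}c=e_z+O(1)$. Finally, $\E c^3$ is at most $1/d_z\leq3$ times the corresponding moment for a uniform permutation, which is $O(\ln^3z)$.
\end{proof}

For even $a$, the exponential formula for cycles gives
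\begin{equation}\label{eq:evencycles}
\frac1{a!}\sum_\tau\theta^{c(\tau)}=[u^a]\,(1-u^2)^{-\theta/2},
\end{equation}
where $\tau$ runs over the permutations of $a$ points whose cycles all have even length, and $[u^a]$ extracts the coefficient of $u^a$. The right side equals $\binom a{a/2}2^{-a}$ for $\theta=1$, and $1$ for $\theta=2$.

\begin{lemma}\label{lem:weighted}
There is an absolute constant $C$ with the following property. If $\tau$ is a uniform derangement of $z\geq2$ points and $A$ is a fixed set of $a\geq z/20$ of these points, then
\[
\E\big[2^{c(\tau)-1}\,\one\{A\text{ is even for }\tau\}\big]\leq\exp\left(C\frac{(z-2a)^2}{z^2}+\frac Cz\right).
\]
\end{lemma}
\begin{proof}
Denote the left side by $\Gamma$. It is zero for odd $a$, so let $a$ be even. Give each permutation $\tau$ the weight $2^{c(\tau)}$. By \eqref{eq:evencycles}, the permutations of $A$ for which $A$ is even have total weight $a!$. Inserting a point outside $A$ into a permutation of $j$ points multiplies the total weight by $j+2$. So on $r\geq a$ points, the permutations for which $A$ is even have total weight $(r+1)!/(a+1)$.

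The fixed points of such a permutation lie outside $A$, and each contributes a factor of two to its weight. Inclusion--exclusion over fixed points gives
\[
\Gamma=\frac1{2\,z!\,d_z}\sum_{j=0}^{z-a}(-2)^j\binom{z-a}j\frac{(z-j+1)!}{a+1}
=\frac{z+1}{2d_z(a+1)}\sum_{j=0}^{z-a}\frac{(-2)^j}{j!}\,\frac{(z-a)_j}{(z+1)_j}.
\]

Put $y=(z-a)/(z+1)$. Comparing sampling with and without replacement shows that the ratio $(z-a)_j/(z+1)_j$, read as zero for $j>z-a$, is within $j^2/z$ of $y^j$. So the last sum is $e^{-2y}+O(1/z)$. With $x=2y-1=(z-1-2a)/(z+1)$, we obtain
\[
\Gamma=\frac{e^{-x}}{1-x}\,\big(1+O(1/z)\big).
\]
Since $a\geq z/20$, we have $-1\leq x\leq0.9$. On this interval, $-x-\ln(1-x)=O(x^2)$. The bound $x^2\leq2((z-2a)^2+1)/z^2$ completes the proof.
\end{proof}

\end{document}
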